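# Cross Approximation with Order-Optimal Entrywise Error in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A cross approximation is the CUR decomposition produced by $k$ steps of pivoted LU factorization. If the pivot block has maximum volume, the largest entry of the error is at most $(k+1)\sigma_{k+1}$, and at most $(k+1)^2$ times the best entrywise error at rank $k$. Known ways to reach these bounds search a dense Schur complement. Sketched pivoting is faster, but it loses factors polynomial in the matrix dimensions. We give a randomized algorithm that selects exactly $k$ rows and $k$ columns of any real $m\times n$ matrix $A$ of rank at least $k$. With high probability it meets both bounds up to a constant factor and uses $\tilde O(\mathrm{nnz}(A)+(m+n)k^3+k^5)$ operations in exact arithmetic. Both error bounds have the optimal worst-case order for cross approximation. We also obtain input-sparsity algorithms for rank-$k$ approximation in every entrywise $\ell_p$ norm with $2\le p\le\infty$, with approximation factor $\tilde O(k^2)$ for finite $p$ and $\tilde O(k)$ for $p=\infty$.

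## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, and let $A_{I,J}$ be a nonsingular $k\times k$ submatrix. Taking $C=A_{:,J}$, $U=A_{I,J}^{-1}$ and $R=A_{I,:}$ gives the *cross approximation* $A\approx CUR$. Its error is the Schur complement, padded with zeros:

$$S=A-A_{:,J}A_{I,J}^{-1}A_{I,:}.$$

Write $\mathrm{opt}_p$ for the smallest entrywise $\ell_p$ distance from $A$ to a matrix of rank at most $k$. Goreinov and Tyrtyshnikov (2001, 2011) proved that a submatrix maximizing $|\det A_{I,J}|$ satisfies

$$\|S\|_{\max}\le (k+1)\,\sigma_{k+1}(A),\qquad \|S\|_{\max}\le (k+1)^2\,\mathrm{opt}_\infty. \tag{1}$$

Neither factor depends on $m$ or $n$. Complete pivoting followed by determinant-increasing swaps attains (1) up to a constant. However, each step inspects about $mn$ entries, even when $A$ is sparse.

Chen et al. (2020) asked whether pivoted LU can be made as cheap as randomized CUR methods. Their SRCUR algorithm chooses a pivot column by its sketched Euclidean norm. They state a running time of $\tilde O(\mathrm{nnz}(A)+(m+n)k^2)$ and the bound $\|S\|_F=O(k\sqrt{mn})\,\sigma_{k+1}(A)$. The dimension-free guarantee of complete pivoting is lost: the entrywise error of SRCUR can be $\Omega(\sqrt m)\,\mathrm{opt}_\infty$ already for $k=1$ (Section 5.3). Changing the sketch is not an obvious remedy, because a linear sketch needs $\tilde\Omega(n/\alpha^2)$ coordinates to estimate the $\ell_\infty$ norm of an $n$-vector within a factor $\alpha$ (Bar-Yossef et al., 2004).

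We show that (1) can nevertheless be reached, up to a constant, in *input-sparsity time*, by which we mean $\tilde O(\mathrm{nnz}(A)+(m+n)\,\mathrm{poly}(k))$ exact arithmetic operations. Our contributions are the following randomized algorithms, for matrices of rank at least $k$.

- We compute a cross with exactly $k$ rows and columns such that $\|S\|_{\max}=O(\min\{k\,\sigma_{k+1}(A),\,k^2\,\mathrm{opt}_\infty\})$. The cost is $\tilde O(\mathrm{nnz}(A)+(m+n)k^3+k^5)$. Both error bounds are optimal for crosses up to a constant.
- For every $2\le p<\infty$, we compute at the same cost a cross with entrywise $\ell_p$ error $O(k^2\log^{4/p}(mn))\,\mathrm{opt}_p$.
- If the output may be any matrix of rank at most $k$, we reach entrywise error $O(k\log^2(mn))\,\mathrm{opt}_\infty$ in input-sparsity time. Only this result uses fast matrix multiplication.

To our knowledge, no input-sparsity algorithm with a $\mathrm{poly}(k,\log mn)$ approximation factor has been published for $p=\infty$ or for general $p>2$.

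The method has two parts. First, a low-rank model that fits a row with $d$ nonzeros can be large on only $\tilde O(kd)$ columns, and this set of columns is the same for most rows. Sketching only those columns certifies entrywise errors with a loss that depends on $k$ alone. Second, we do not look for the largest entry of $S$. We look for a small block with large nuclear norm, and use it to swap several rows and columns at once.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 gives the algorithms, Section 5 states their guarantees, and Section 6 concludes. The proofs are in the appendices.

## 2 Notation and Preliminaries

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The entrywise $p$-norm is $\|\cdot\|_{\ell_p}$, and $\|\cdot\|_{\max}=\|\cdot\|_{\ell_\infty}$. The $i$-th row of $A$ is $a_i$, and $(M)_k$ is a rank-$k$ truncated SVD of $M$. An index *list* may contain repetitions, while an index *set* may not.

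Throughout, $1\le k\le\mathrm{rank}(A)$ and

$$\Lambda=\lceil\log_2(4mn)\rceil,\qquad s=100k.$$

The notation $\tilde O$ hides powers of $\Lambda$. "With high probability" means with probability at least $1-(4mn)^{-c}$, for any constant $c$ fixed in advance. Hidden constants depend only on $c$.

The nonzeros of $A$ are stored by rows and by columns. We work in exact arithmetic and charge $O(r^3)$ operations for an eigenvalue or singular value decomposition of order $r$. We charge the same for a least-squares problem of that size over a Euclidean ball, which reduces to an eigenvalue problem (Gander et al., 1989).

One quantity controls both bounds in (1). Let $\|E\|_{[k]}$ be the largest spectral norm of a $k\times k$ submatrix of $E$, and put

$$\nu=\nu(A)=\min_{\mathrm{rank}(K)\le k}\|A-K\|_{[k]}\ \le\ \min\{\sigma_{k+1}(A),\ k\,\mathrm{opt}_\infty\}. \tag{2}$$

For the analysis, fix a minimizer $K$ and let $E=A-K$. Suppose $I,J$ are sets with $|I|\le ak$ and $|J|\le bk$, where $a,b$ are integers. Splitting $E_{I,J}$ into at most $ab$ blocks gives

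$$\sigma_{k+1}(A_{I,J})\le\|E_{I,J}\|_2\le\sqrt{ab}\;\nu. \tag{3}$$

A *CountSketch* with $h$ columns has independent rows. Each row has one random sign in a uniformly random position, and zeros elsewhere.

**Lemma 1.** *(a) (Johnson and Lindenstrauss, 1984.) With high probability, a scaled Gaussian map to $O(\Lambda)$ dimensions preserves the squared norms of $m+n$ fixed vectors within factors $1\pm\frac12$.*

*(b) (Meng and Mahoney, 2013; Nelson and Nguyen, 2013.) If $U$ has $k$ orthonormal columns, a CountSketch $\Phi$ with $O(k^2)$ columns satisfies $\sigma_k(\Phi^\top U)\ge\frac12$ with probability at least $\frac12$.*

A set $J$ *covers* column $j$ of a matrix $B$ if $B_{:,j}=B_{:,J}w$ for some $w$ with $\|w\|_2\le2$. In that case

$$|xB_{:,j}|\le2\|xB_{:,J}\|_2\quad\text{for every row vector }x. \tag{4}$$

A set that covers every column is a *spanner* of $B$.

The next two lemmas are known. Lemma 2 is the local search for volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023). Lemma 3 is greedy deletion (de Hoog and Mattheij, 2007). Appendix A proves the forms that we use.

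**Lemma 2.** *A spanner of $B\in\mathbb R^{r\times n}$ with at most $2r$ elements can be computed in $O(nr^2\log(2n))$ operations.*

**Lemma 3.** *Given $N\in\mathbb R^{a\times b}$ and $1\le r\le\mathrm{rank}(N)$, a procedure $\mathrm{Extract}(N,r)$ finds in $O((a+b)^3)$ operations an $r\times r$ submatrix whose determinant has magnitude at least*

$$\sigma_1(N)\cdots\sigma_r(N)\Big/\sqrt{\tbinom ar\tbinom br}.$$

## 3 Related Work

### 3.1 CUR Decomposition and Entrywise Approximation

Input-sparsity algorithms are known for low-rank approximation and CUR decomposition in the Frobenius norm (Clarkson and Woodruff, 2017; Boutsidis and Woodruff, 2017). Song et al. (2017) treat entrywise $\ell_p$ norms with $1\le p<2$. These norms all admit small sketches.

For $p>2$, Chierichetti et al. (2017) obtain $\mathrm{poly}(k,\log mn)$ factors in polynomial time. They sample $O(k)$ columns, discard the columns that are fitted well, and repeat. Woodruff and Yasuda (2023) reach the factor $O(k^{1/2-1/p})$ with $O(k\log n)$ columns. Both methods solve a full-length regression problem for every column. Our Algorithm 2 uses their sample-and-discard loop, with a new way to fit and test each row.

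With more than $k$ rows and columns and a truncated middle factor, the entrywise factor $k^2$ can be reduced to order $k$ (Osinsky and Zamarashkin, 2018; see also arXiv:2612.08098). We use such a truncation in Theorem 7.

### 3.2 LU Factorization with Cheaper Pivoting

Damle et al. (2024) explain the role of near-local maximum volume in rank-revealing LU. Melgaard and Gu (2015), Anderson and Gu (2017) and Chen et al. (2020) reduce the cost of the pivot search with Euclidean sketches. Randomly pivoted LU samples pivots by squared magnitude (Gilles and Wilber, 2026). Divan and Gilles (2026) analyze its convergence, and observe that the direct bounds for greedy Euclidean-norm pivoting depend on the dimensions.

Three other ideas enter our proofs. The bound on the number of columns not covered by a random sample is an argument of Clarkson (1995). The leave-one-out step is a stability argument in the sense of Bousquet and Elisseeff (2002). Passing from a weighted nuclear norm to a large subdeterminant follows Matoušek et al. (2020).

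## 4 Our Approaches

We first replace $A$ by a surrogate made of a few low-rank pieces. We then use the surrogate to find blocks of pivots that increase $|\det A_{I,J}|$. Every sketch is drawn after the vectors to which it is applied have been fixed.

### 4.1 Fitting Sparse Rows with Certified Error

Algorithm 1 fits a set of rows by combinations of $s$ sampled rows. It bounds the largest entry of each residual without forming the residual.

The set $Q$ is so thin that a typical row vanishes on it. A good fit to that row is then small on $Q$, and by (4) it is small on every column outside $P$. The error outside $P$ can therefore be bounded from the nonzeros of the row, and only $P$ has to be sketched.

**Algorithm 1: Certified Row Fitting**

*Input:* a set $\mathcal R$ of more than $s$ rows, each with at most $d$ nonzeros, and $\beta\ge1$.
*Output:* $B$, and a pair $(x_i,\eta_i)$ for each $i\in\mathcal R$.

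1. Draw a uniform $s$-subset $I\subset\mathcal R$ and set $B=A_{I,:}$.
2. Put each column index in $Q$ independently with probability $1/(100d)$. Compute a spanner $J_1\subseteq Q$ of $B_{:,Q}$. Let $P$ be the set of columns of $B$ not covered by $J_1$.
3. If $|P|>p_0:=100d\,(2s\ln(n+1)+5)$, return $x_i=0$ and $\eta_i=\infty$ for all $i$.
4. Compute a spanner $J_2$ of $B$. Draw a uniform $k$-subset $J_3$ of $P\setminus(J_1\cup J_2)$, or take this whole set if it has at most $k$ elements. Put $J=J_1\cup J_2\cup J_3$.
5. For each $i$, let $x_i$ minimize $\|(a_i-xB)_J\|_2$ subject to $\|x\|_2\le1$.
6. If $\beta<\Lambda$, let $\Omega$ be the identity of order $|P|$. Otherwise let $\Omega$ consist of $O(\Lambda)$ independent CountSketches side by side, each with $|P|$ rows and $h=\lceil d\Lambda^2/\beta^2\rceil$ columns.
7. For each $i$, set
$$\eta_i=\max\Big\{\|(a_i)_{P^c}\|_\infty+2\|x_iB_{:,J_1}\|_2,\ \ \|(a_i)_P\Omega-x_i(B_{:,P}\Omega)\|_\infty\Big\}.$$

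**Theorem 1.** *With high probability, $\|a_i-x_iB\|_\infty\le\eta_i$ for all $i\in\mathcal R$. With probability at least $3/4$, at least half of the rows in $\mathcal R$ have $\eta_i=O(\beta\nu)$.*

Repeating the procedure covers all rows.

**Algorithm 2: Piecewise Low-Rank Surrogate**

*Input:* $A$, $k$ and $\beta\ge1$.
*Output:* row groups $\mathcal R_g$ and factors $X_g,B_g$.

For $d=1,2,4,\dots$, let $\mathcal R$ be the set of rows with more than $d/2$ and at most $d$ nonzeros, and do the following.

1. While $|\mathcal R|>s$:
   - Run Algorithm 1 independently $O(\Lambda)$ times.
   - Keep the run in which the $\lceil|\mathcal R|/2\rceil$-th smallest $\eta_i$ is least.
   - Move the $\lceil|\mathcal R|/2\rceil$ rows with the smallest $\eta_i$ in that run to a new group. Let $B_g=B$, and let $X_g$ have rows $x_i$.
2. Make the remaining rows a group, with $B_g=A_{\mathcal R,:}$ and $X_g$ the identity.

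Define $\widetilde A$ by $\widetilde A_{\mathcal R_g,:}=X_gB_g$, leaving the zero rows of $A$ equal to zero.

**Theorem 2.** *Algorithm 2 returns $O(\Lambda^2)$ groups. Each $B_g$ consists of at most $s$ rows of $A$, and each row of $X_g$ has Euclidean norm at most $1$. With high probability, $\|A-\widetilde A\|_{\max}=O(\beta\nu)$.*

### 4.2 Searching for a Block of Pivots

On each group, $\widetilde A$ minus the current cross is an explicit low-rank product $M$. Finding its largest entry is a maximum inner product search, which we avoid. If that entry were known, repeating its row and column $\rho$ times would give a block of nuclear norm $\rho\|M\|_{\max}$. Algorithm 3 finds a block that is as good up to constants.

**Algorithm 3: Block Search**

*Input:* $M=XY^\top$, where $X$ and $Y$ have $\rho$ columns.
*Output:* lists $I',J'$.

1. Let $I'$ and $J'$ be spanners of $X^\top$ and $Y^\top$. If $M_{I',J'}=0$, return.
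2. Repeat $\rho$ times:
   - Compute the reduced SVD $M_{I',J'}=U\Sigma V^\top$.
   - With a fresh Gaussian map, estimate the norms of all vectors $u_i=\Sigma^{-1/2}V^\top M_{i,J'}^\top$ and $v_j=\Sigma^{-1/2}U^\top M_{I',j}$.
   - If the largest estimate belongs to $u_i$, append $i$ to $I'$. If it belongs to $v_j$, append $j$ to $J'$.

**Theorem 3.** *Let $M$ have at most $m$ rows and $n$ columns, and let $\rho=O(k)$. The lists returned by Algorithm 3 have length at most $3\rho$. With high probability,*

$$\|M_{I',J'}\|_*\ge\frac{\rho}{14}\,\|M\|_{\max}.$$

### 4.3 Cross Approximation by Block Swaps

A swap in Chen et al. (2020) adds one row and column to the pivot block and then removes one of each. Algorithm 4 adds and removes $r$ of each, where $r$ is read from the singular values of the block that was found.

**Algorithm 4: Block-Swap Cross Approximation**

*Input:* $A$ and $k$.
*Output:* sets $I,J$ of size $k$.

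1. Run Algorithm 2 with $\beta=\sqrt k$.
2. For each of $O(\Lambda)$ independent CountSketches $\Phi$ from Lemma 1(b), let $J$ be the first $k$ pivots of column-pivoted QR on $\Phi^\top A$. Let $I$ be the first $k$ pivots for $A_{:,J}^\top$. Keep the pair with the largest $|\det A_{I,J}|$.
3. While an entry of $A_{:,J}A_{I,J}^{-1}$ or $A_{I,J}^{-1}A_{I,:}$ exceeds $2$ in magnitude, make the corresponding row or column exchange.
4. For each group $g$:
   - Run Algorithm 3 on $M=X_gB_g-A_{\mathcal R_g,J}A_{I,J}^{-1}A_{I,:}$ with $\rho=s+k$, padding the factors with zeros if necessary.
   - Compute the block $N=S_{I',J'}$ of the true Schur complement. If $N=0$, skip this group.
   - Choose $r$ to maximize $r^2\sigma_r(N)$, and set $(I'',J'')=\mathrm{Extract}(N,r)$.
   - Set $(I^+,J^+)=\mathrm{Extract}(A_{I\cup I'',J\cup J''},k)$.
   - If $|\det A_{I^+,J^+}|\ge2|\det A_{I,J}|$, replace $(I,J)$ by $(I^+,J^+)$ and go to step 3.
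5. Return $(I,J)$.

## 5 Theoretical Analysis

### 5.1 Time Complexity

**Theorem 4.** *With high probability, Algorithm 4 starts from a nonsingular block, changes it $O(k\Lambda)$ times, and stops after*

$$\tilde O\big(\mathrm{nnz}(A)+(m+n)k^3+k^5\big)$$

*operations.*

### 5.2 Entrywise Error Bounds

Our main result is the following.

**Theorem 5.** *Let $A\in\mathbb R^{m\times n}$ have rank at least $k$. With high probability, the output of Algorithm 4 satisfies*

$$\|A-A_{:,J}A_{I,J}^{-1}A_{I,:}\|_{\max}=O(k\nu)=O\big(\min\{k\,\sigma_{k+1}(A),\ k^2\,\mathrm{opt}_\infty\}\big),$$

*and all entries of $A_{:,J}A_{I,J}^{-1}$ and $A_{I,J}^{-1}A_{I,:}$ have magnitude at most $2$.*

Cross approximation commutes with diagonal scaling, and scaling preserves sparsity. Combining these facts with the max-stability of exponential variables (Woodruff and Zhang, 2013; Andoni, 2017) handles finite $p$.

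**Theorem 6.** *Let $2\le p<\infty$. Let $D_1=\mathrm{diag}(\xi_i^{-1/p})$ and $D_2=\mathrm{diag}(\zeta_j^{-1/p})$, where the $\xi_i$ and $\zeta_j$ are independent standard exponential variables. Run Algorithm 4 on $D_1AD_2$. With probability at least $0.9$,*

$$\|A-A_{:,J}A_{I,J}^{-1}A_{I,:}\|_{\ell_p}=O(k^2\Lambda^{4/p})\,\mathrm{opt}_p .$$

*The hidden constant does not depend on $p$.*

The surrogate can also be compressed directly.

**Theorem 7.** *In $\tilde O(\mathrm{nnz}(A)+(m+n)\,\mathrm{poly}(k))$ operations one can compute, in factored form, a matrix $\widehat A$ of rank at most $k$ such that with high probability*

$$\|A-\widehat A\|_{\max}=O(\Lambda^2\nu)=O(\Lambda^2)\min\{\sigma_{k+1}(A),\ k\,\mathrm{opt}_\infty\}.$$

### 5.3 Discussion

**Optimality.** A standard example shows that the orders in Theorem 5 cannot be improved. Let $A=(\mathbf 1\mathbf 1^\top+\varepsilon\,\mathrm{Id})^{-1}$ have order $k+1$, with $\varepsilon>0$. The cross that omits row $i$ and column $j$ has error $1/|(A^{-1})_{ji}|\ge1/(1+\varepsilon)$. On the other hand,

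$$\sigma_{k+1}(A)<\frac1{k+1},\qquad A-(A)_k=\frac{\sigma_{k+1}(A)}{k+1}\mathbf 1\mathbf 1^\top .$$

As $\varepsilon\to0$, every cross therefore loses the two factors in (1). For finite $p$ this example gives the lower bound $(k+1)^{2-2/p}$, which Theorem 6 does not match.

**Comparison with SRCUR.** Take three columns with disjoint supports. The first two contain $t$ ones each, and the third contains the single entry $\sqrt t/2$. Let $k=1$, and suppose the sketches preserve squared norms within $1\pm\frac12$. SRCUR pivots on one of the first two columns. Its swap test then examines the other one and stops. The entrywise error is $\sqrt t/2$, although $m=2t+1$ and $\mathrm{opt}_\infty\le1$.

Conversely, Theorem 5 implies the spectrum-revealing bound $\|S\|_F=O(k\sqrt{mn})\,\sigma_{k+1}(A)$. This is the estimate from which Chen et al. (2020, Appendix F) derive their gap-dependent bounds for the middle factor $C^\dagger AR^\dagger$. Forming that factor directly costs a further $O(k\,\mathrm{nnz}(A)+(m+n)k^2)$ operations. Our theorems do not require it.

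**Limitations.** Our lower-order cost exceeds the $\tilde O((m+n)k^2)$ stated for SRCUR. The constants in our proofs are large. We do not analyze rounding errors, and we report no experiments.

## 6 Conclusions

The entrywise bounds of a maximum-volume cross can be attained, up to a constant, by a randomized algorithm in input-sparsity time. The algorithm does not need to locate the largest entry of a Schur complement. The same tools give input-sparsity approximation algorithms for all entrywise $\ell_p$ norms with $p\ge2$. Two questions remain: whether the lower-order cost can be reduced to $\tilde O((m+n)k^2)$, and whether the factor $k^{2-2/p}$ can be attained in input-sparsity time for $2<p<\infty$.

## A Proofs of Lemmas 2 and 3

Write $\mathrm{vol}(Z)=\det(Z^\top Z)^{1/2}$. Suppose $Z$ has $n$ columns. After $t-1$ steps of column-pivoted QR, the residual has spectral norm at least $\sigma_t(Z)$. Its longest column therefore has norm at least $\sigma_t(Z)/\sqrt n$. Hence the set $J$ of the first $r$ pivots satisfies

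$$\mathrm{vol}(Z_{:,J})\ge n^{-r/2}\sigma_1(Z)\cdots\sigma_r(Z). \tag{5}$$

**Proof of Lemma 2.** If $B=0$, take the empty set. Deleting dependent rows preserves all linear relations among the columns, so we may assume that $B$ has full row rank $r$. If $n\le2r$, take all columns. Otherwise let $J$ consist of the $r$ QR pivots and any $r$ other columns. Put $G=B_{:,J}B_{:,J}^\top$. A column $b$ is covered exactly when $b^\top G^{-1}b\le4$.

If some column is not covered, add it. This multiplies $\det G$ by more than $5$. The leverage scores of the $2r+1$ chosen columns sum to $r$, so one of them is below $1/2$. Deleting that column multiplies $\det G$ by more than $1/2$.

By (5), $\det G$ starts at no less than $n^{-r}\det(BB^\top)$, and it never exceeds $\det(BB^\top)$. So there are $O(r\log n)$ exchanges. The Sherman–Morrison formula updates $G^{-1}$ and all values $b^\top G^{-1}b$ in $O(nr)$ operations per exchange. ∎

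**Proof of Lemma 3.** A $t\times r$ matrix of rank $r$ with $t>r$ has a row with leverage score at most $r/t$. Deleting that row multiplies the squared volume by at least $1-r/t$. Deleting rows in this way until $r$ remain retains at least a fraction $1/\binom tr$ of the squared volume. With rank-one updates the cost is $O(t^2r)$.

Let $(N)_r=U_r\Sigma_rV_r^\top$. Apply the deletion procedure to $V_r$ to obtain $J$. Then

$$\mathrm{vol}(N_{:,J})\ge|\det(U_r^\top N_{:,J})|=\det\Sigma_r\,|\det (V_r)_{J,:}|\ge\det\Sigma_r\Big/\sqrt{\tbinom br}.$$

Applying the procedure again, to $N_{:,J}$, selects the rows. ∎

## B Proof of Theorem 1

**The bounds $\eta_i$ are valid.** This is trivial if step 3 returns. Otherwise fix $i$ and let $z=a_i-x_iB$. For $j\notin P$, inequality (4) gives

$$|z_j|\le|a_{ij}|+2\|x_iB_{:,J_1}\|_2\le\eta_i .$$

If $\Omega$ is the identity, then also $\|z_P\|_\infty\le\eta_i$.

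Otherwise, consider one CountSketch and the coordinate that receives the largest entry of $z_P$. Condition on all of the sketch except the sign given to that entry. For at least one of the two signs, the coordinate has magnitude at least $\|z_P\|_\infty$. The sketches are independent of $z$ and of each other. So $O(\Lambda)$ copies give $\|z_P\Omega\|_\infty\ge\|z_P\|_\infty$ for all rows with high probability.

**Most bounds are small.** Choose $i\in\mathcal R$ uniformly and independently of the algorithm, and keep the notation $z=a_i-x_iB$. We exclude five events of total probability at most $0.06$.

*Step 1: a good fit exists.* We claim that, except with probability $0.02$,

$$K_{i,:}=x^*K_{I,:}\quad\text{for some }x^*\text{ with }\|x^*\|_2\le1 .$$

This is clear if $i\in I$. Conditional on $i\notin I$ and on the set $I\cup\{i\}$, the index $i$ is uniform in that set. Its leverage score $\lambda$ in $K_{I\cup\{i\},:}$ thus has mean at most $k/(s+1)$. By Markov's inequality, $\lambda\le1/2$ except with probability $0.02$. In that case $K_{i,:}$ lies in the span of the other rows. Its shortest coefficient vector has squared norm $\lambda/(1-\lambda)\le1$, which proves the claim.

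Put $e=a_i-x^*B=E_{i,:}-x^*E_{I,:}$. By (3), there is an absolute constant $c_1$ such that

$$\|e_T\|_2\le c_1\nu\quad\text{for every set }T\text{ with }|T|\le4s+k+1. \tag{6}$$

Since $x^*$ is feasible in step 5, we have $\|z_J\|_2\le c_1\nu$. The vector $z-e$ is in the row space of $B$, and $J$ contains a spanner of $B$. So (4) gives $\|z-e\|_\infty\le2\|(z-e)_J\|_2\le4c_1\nu$. In summary,

$$\|z_J\|_2\le c_1\nu,\qquad\|z\|_\infty\le5c_1\nu. \tag{7}$$

*Step 2: $P$ is small.* Fix $B$. For a set $T$ of at most $2s$ columns, let $P(T)$ be the set of columns that $T$ does not cover. If $|P(T)|>p_0$, then $Q$ misses $P(T)$ with probability at most $\exp(-p_0/(100d))$. There are at most $(n+1)^{2s}$ sets $T$, and $Q$ misses $P(J_1)=P$ by construction. Hence

$$\Pr[|P|>p_0]\le \exp(-5)<0.01 .$$

*Step 3: the first term of $\eta_i$ is small.* Except with probability $0.01$, the set $Q$ misses the support of $a_i$. Then $x_iB_{:,J_1}=-z_{J_1}$, which has norm at most $c_1\nu$. For $j\notin P$, (4) and (7) give

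$$|a_{ij}|\le|z_j|+2c_1\nu\le7c_1\nu .$$

So the first term of $\eta_i$ is at most $9c_1\nu$.

*Step 4: $z$ is small on average over $P$.* Condition on $i$, $I$ and $Q$, outside the events already excluded. Put $J_0=J_1\cup J_2$. If $|P\setminus J_0|\le k$, then $P\subseteq J$ and $\|z_P\|_2\le c_1\nu$.

Otherwise, generate $J_3$ by drawing a uniform $(k+1)$-subset $T\subseteq P\setminus J_0$ and removing a uniform element $j\in T$. Let $z^+=a_i-x^+B$ be the residual of the constrained fit on $J_0\cup T=J\cup\{j\}$. It depends on $T$ but not on $j$. By (6), $\|z_T^+\|_2\le c_1\nu$.

Let $\delta=z-z^+=(x^+-x_i)B$. The first-order optimality conditions of the two fits are

$$\langle z_J,\delta_J\rangle\le0,\qquad\langle z_J^+,\delta_J\rangle+z_j^+\delta_j\ge0 .$$

Subtracting gives $\|\delta_J\|_2^2\le z_j^+\delta_j$. By (4), $\delta_j^2\le4\|\delta_J\|_2^2$. Therefore $|\delta_j|\le4|z_j^+|$ and $|z_j|\le5|z_j^+|$. Averaging over $j$ and $T$ yields

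$$\mathbb E\,z_j^2\le\frac{25\,c_1^2\nu^2}{k+1}.$$

Given $J_3$, the index $j$ is uniform in $P\setminus J$. Together with (7), this shows that

$$\mathbb E\|z_P\|_2^2\le c_1^2\nu^2\,(1+25|P|/k).$$

Since $|P|\le p_0=O(kd\Lambda)$, Markov's inequality gives, except with probability $0.01$,

$$\|z_P\|_2^2=O(d\Lambda\nu^2). \tag{8}$$

*Step 5: the second term of $\eta_i$ is small.* If $\Omega$ is the identity, this follows from (7). Otherwise $\beta\ge\Lambda$. Given $z$, each coordinate of $z_P\Omega$ is a sum of independent mean-zero terms bounded by $5c_1\nu$. By (8), its variance is

$$\|z_P\|_2^2/h=O(\beta^2\nu^2/\Lambda).$$

We may assume $d\le2n$, as in Algorithm 2, so there are $O(n\Lambda)$ coordinates. Bernstein's inequality and a union bound give, except with probability $0.01$,

$$\|z_P\Omega\|_\infty=O(\beta\nu+\Lambda\nu)=O(\beta\nu).$$

The expected fraction of rows that violate $\eta_i=O(\beta\nu)$ is thus at most $0.06$. This fraction exceeds $1/2$ with probability at most $0.12$. ∎

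## C Proof of Theorem 2

There are $O(\Lambda)$ values of $d$, and each round at least halves $|\mathcal R|$. This gives $O(\Lambda^2)$ groups. The properties of $B_g$ and $X_g$ hold by construction.

By Theorem 1 and a union bound, the following two statements hold with high probability. All values $\eta_i$ in all runs are valid upper bounds. Every round contains a run in which at least half of these values are $O(\beta\nu)$.

The selected run therefore also has at least half of its values bounded by $O(\beta\nu)$. So every row moved to a group has error $O(\beta\nu)$. The rows in the last group for each $d$ have no error. ∎

## D Proof of Theorem 3

Each list starts with at most $2\rho$ elements and gains at most $\rho$. The lists always contain the initial spanners. Hence for all $i,j$ there are row vectors $f_i,g_j$ of norm at most $2$ such that

$$X_{i,:}=f_iX_{I',:},\qquad Y_{j,:}=g_jY_{J',:}.$$

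It follows that $M_{ij}=f_iM_{I',J'}g_j^\top$. In particular, $M=0$ if the algorithm returns in step 1. Otherwise

$$u_i=\Sigma^{1/2}U^\top f_i^\top,\qquad v_j=\Sigma^{1/2}V^\top g_j^\top,\qquad M_{ij}=\langle u_i,v_j\rangle .$$

By Cauchy–Schwarz, one of these vectors has squared norm at least $\|M\|_{\max}$. By Lemma 1(a), with high probability the chosen vector has squared norm at least $\|M\|_{\max}/3$ in every iteration.

Suppose that $u_i$ is chosen; the column case is symmetric. The appended row is $w^\top V^\top$, where $w=\Sigma U^\top f_i^\top$. The new nuclear norm is $\mathrm{tr}\,H^{1/2}$, where $H=\Sigma^2+ww^\top$.

Since $\|f_i\|_2\le2$, we have $H\preceq5\Sigma^2$. Operator monotonicity of the square root gives $H^{-1/2}\succeq\Sigma^{-1}/\sqrt5$. Concavity of $H\mapsto\mathrm{tr}\,H^{1/2}$ then gives

$$\mathrm{tr}\,H^{1/2}-\mathrm{tr}\,\Sigma\ \ge\ \tfrac12w^\top H^{-1/2}w\ \ge\ \frac{\|u_i\|_2^2}{2\sqrt5}\ \ge\ \frac{\|M\|_{\max}}{14}.$$

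Summing over the $\rho$ iterations proves the theorem. ∎

## E Proof of Theorem 4

**The surrogate.** Consider one call to Algorithm 1 with $\beta=\sqrt k$. The spanners and $P$ cost $\tilde O(nk^2)$. The fits cost $O(\mathrm{nnz}(A_{\mathcal R,:})+|\mathcal R|k^3)$.

The matrix $\Omega$ has $w=\tilde O(1+d/k)$ columns. If $k\ge\Lambda^2$, this follows from the choice of $h$. If $k<\Lambda^2$, it follows from $w\le p_0=O(kd\Lambda)=O(d\Lambda^5/k)$.

Each row of $\Omega$ has $O(\Lambda)$ nonzeros. So $A_{\mathcal R,P}\Omega$ and $B_{:,P}\Omega$ cost $\tilde O(\mathrm{nnz}(A_{\mathcal R,:})+nk)$. All products $x_i(B_{:,P}\Omega)$ together cost

$$O(|\mathcal R|\,kw)=\tilde O(|\mathcal R|d+|\mathcal R|k),$$

and $|\mathcal R|d\le2\,\mathrm{nnz}(A_{\mathcal R,:})$. Algorithm 2 makes $O(\Lambda^3)$ calls, so its cost is $\tilde O(\mathrm{nnz}(A)+(m+n)k^3)$.

**The starting block.** Step 2 of Algorithm 4 costs $\tilde O(\mathrm{nnz}(A)+nk^3+mk^2)$. Write $(A)_k=U_k\Sigma_kV_k^\top$. With high probability, some trial has $\sigma_k(\Phi^\top U_k)\ge1/2$. Since $\Phi^\top AV_k=\Phi^\top U_k\Sigma_k$, that trial satisfies $\sigma_t(\Phi^\top A)\ge\sigma_t(A)/2$ for all $t\le k$.

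Using (5) twice, together with $\|\Phi\|_2\le\sqrt m$, we obtain

$$|\det A_{I,J}|\ge m^{-k/2}\,\mathrm{vol}(A_{:,J})\ge m^{-k}\,\mathrm{vol}(\Phi^\top A_{:,J})\ge(2m\sqrt n)^{-k}\prod_{t\le k}\sigma_t(A)>0 .$$

**The swaps.** No $k\times k$ minor exceeds $\prod_{t\le k}\sigma_t(A)$ in magnitude. Every change of $(I,J)$ at least doubles $|\det A_{I,J}|$; in step 3 this is Cramer's rule. Hence there are $O(k\Lambda)$ changes.

Between two changes, the algorithm recomputes the cross in $O((m+n)k^2)$ operations and examines $O(\Lambda^2)$ groups. In Algorithm 3, the vectors $u_i$ and $v_j$ are images of the rows of $X$ and $Y$ under two matrices of size $O(k)$. We compose these matrices with the Gaussian map first, so one iteration costs $\tilde O((m+n)k+k^3)$.

A whole block search, including its spanners, therefore costs $\tilde O((m+n)k^2+k^4)$. Forming $N$ and making both calls to Extract costs $\tilde O(k^3)$. Multiplying by the number of changes proves the bound. ∎

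## F Proof of Theorem 5

Assume that the conclusions of Theorems 2 and 4 hold, and that the conclusion of Theorem 3 holds in every call. This happens with high probability. The bound on the entries of $A_{:,J}A_{I,J}^{-1}$ and $A_{I,J}^{-1}A_{I,:}$ is the stopping condition of step 3.

If $\nu=0$, then $A$ has rank $k$ and $S=0$. So let $\nu>0$, and fix a group in the final pass through step 4. Recall that $\rho=101k$. We first show that

$$\|N\|_*=O(k^2\nu). \tag{9}$$

We may assume $N\ne0$. Since $\sum_{t\ge1}t^{-2}<2$, the choice of $r$ gives $\sigma_r(N)\ge\|N\|_*/(2r^2)$. Both dimensions of $N$ are at most $3\rho$, and $\binom{3\rho}r\le(3\mathrm e\rho/r)^r$. By Lemma 3,

$$|\det S_{I'',J''}|\ge\left(\frac{r\,\sigma_r(N)}{3\mathrm e\rho}\right)^r\ge\left(\frac{\|N\|_*}{6\mathrm e\rho r}\right)^r. \tag{10}$$

This determinant is nonzero, so $I''$ and $J''$ have no repetitions. They are also disjoint from $I$ and $J$, because $S$ vanishes on those rows and columns.

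The bordered matrix $\overline A=A_{I\cup I'',J\cup J''}$ has order $k+r\le304k$, and

$$|\det\overline A|=|\det A_{I,J}|\,|\det S_{I'',J''}| .$$

By (3), each of its last $r$ singular values is at most $304\nu$. Moreover, $\binom{k+r}k\le(304\mathrm ek/r)^r$. A second application of Lemma 3 gives

$$|\det A_{I^+,J^+}|\ge\frac{\sigma_1(\overline A)\cdots\sigma_k(\overline A)}{\binom{k+r}{k}}\ge|\det\overline A|\left(\frac{r}{304^2\,\mathrm e\,k\nu}\right)^r. \tag{11}$$

The factors $r$ in (10) and (11) cancel. With $c_2=606\cdot304^2\,\mathrm e^2$, we get

$$\frac{|\det A_{I^+,J^+}|}{|\det A_{I,J}|}\ge\left(\frac{\|N\|_*}{c_2k^2\nu}\right)^r .$$

The swap was rejected, so the left side is below $2$. Hence $\|N\|_*<2c_2k^2\nu$, which proves (9).

Now let $\varepsilon=\|A-\widetilde A\|_{\max}$. Theorem 2 gives $\varepsilon=O(\sqrt k\,\nu)$. Every entry of $M-S_{\mathcal R_g,:}$ has magnitude at most $\varepsilon$. The nuclear norm is at most the square root of the rank times the Frobenius norm, so

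$$\|M_{I',J'}\|_*\le\|N\|_*+(3\rho)^{3/2}\varepsilon=O(k^2\nu).$$

Theorem 3 now gives $\|M\|_{\max}=O(k\nu)$, and therefore

$$\|S_{\mathcal R_g,:}\|_{\max}\le\|M\|_{\max}+\varepsilon=O(k\nu).$$

This holds for every group, and $S$ vanishes on the zero rows of $A$. Inequality (2) completes the proof. ∎

## G Proof of Theorem 6

Let $w_j\ge0$ be fixed and not all zero. Then $\min_j\zeta_j/w_j$ is exponential with rate $\sum_jw_j$. Therefore

$$\Pr\Big[\max_j\frac{w_j}{\zeta_j}<\frac1t\sum_jw_j\Big]\le \exp(-t),$$

and this is trivially true when all $w_j$ vanish.

Fix a matrix $Z\in\mathbb R^{m\times n}$. Apply the inequality to each row, with $w_j=|Z_{ij}|^p$. Then condition on $\zeta$ and apply it to the variables $\xi_i$, with weights $\max_j|Z_{ij}|^p/\zeta_j$. Except with probability $(m+1)\exp(-t)$,

$$\|Z\|_{\ell_p}\le t^{2/p}\,\|D_1ZD_2\|_{\max}. \tag{12}$$

The matrix $A$ has at most $(mn)^k$ crosses, and their errors do not depend on the scaling. For a suitable $t=O(k\Lambda)$, inequality (12) holds for all of these errors at once, except with probability $0.01$.

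Next let $F$ be the error of a best rank-$k$ approximation to $A$ in $\ell_p$. Except with probability $0.01$, all $\xi_i$ and $\zeta_j$ are at least $\theta=1/(100(m+n))$. A standard exponential variable $\xi$ satisfies

$$\mathbb E[\xi^{-1}\mathbf 1_{\xi\ge\theta}]\le1+\ln(1/\theta)=O(\Lambda).$$

By independence and Markov's inequality, except with a further probability $0.01$,

$$\|D_1FD_2\|_{\ell_p}^p=O(\Lambda^2)\,\mathrm{opt}_p^p .$$

Diagonal scaling preserves rank. Hölder's inequality on the $k^2$ entries of a submatrix thus gives

$$\nu(D_1AD_2)\le\|D_1FD_2\|_{[k]}\le k^{1-2/p}\|D_1FD_2\|_{\ell_p}=O(k^{1-2/p}\Lambda^{2/p})\,\mathrm{opt}_p .$$

If $S$ is the error of the cross $(I,J)$ for $A$, then its error for $D_1AD_2$ is $D_1SD_2$. By (12) and Theorem 5,

$$\|S\|_{\ell_p}\le t^{2/p}\cdot O(k)\cdot\nu(D_1AD_2)=O(k^2\Lambda^{4/p})\,\mathrm{opt}_p .$$

Running Algorithm 4 with failure probability at most $0.01$ makes the total failure probability less than $0.1$. ∎

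## H Proof of Theorem 7

Run Algorithm 2 with $\beta=\Lambda$. With high probability, $\|A-\widetilde A\|_{\max}=O(\Lambda\nu)$.

Let $I$ be the set of all rows that occur in some $B_g$, so that $|I|=O(k\Lambda^2)$. Then $\widetilde A=XA_{I,:}$, where every row of $X$ has norm at most $1$. Compute a spanner $J$ of $A_{I,:}$ and put $W=A_{I,J}^\dagger A_{I,:}$. Every column of $W$ has norm at most $2$, and $\widetilde A=XA_{I,J}W$. Return

$$\widehat A=X\,(A_{I,J})_k\,W .$$

Since $|J|\le2|I|$, inequality (3) gives

$$\|\widetilde A-\widehat A\|_{\max}\le2\,\sigma_{k+1}(A_{I,J})=O(\Lambda^2\nu).$$

The triangle inequality and (2) give the error bound.

The compression costs $\tilde O((m+n)k^2)$. Within Algorithm 1, the only cost that changes from Appendix E is that of the products $x_i(B_{:,P}\Omega)$. Together they form one product of an $|\mathcal R|\times s$ matrix and an $s\times w$ matrix, where now $w=O(d\Lambda)$.

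A $t\times t^{0.1}$ matrix can be multiplied by a $t^{0.1}\times t$ matrix in $t^2\log^{O(1)}t$ arithmetic operations (Coppersmith, 1982; see also Williams, 2014). Take $t=s^{10}$ and split the output into $t\times t$ tiles, padding with zeros. The cost is

$$\tilde O\big((|\mathcal R|+t)(w+t)\big)=\tilde O\big(\mathrm{nnz}(A_{\mathcal R,:})+(m+n)k^{10}+k^{20}\big).$$

There are $O(\Lambda^3)$ calls, which gives the stated running time. ∎
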